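# A Short Proof of Dimension-Independent Convergence for Double Randomized Underdamped Langevin

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Fang and Zhang proved that their Double-Randomized Underdamped Langevin (DRUL) algorithm samples from $p\propto\exp(-\frac m2\|x\|^2-f(x))$ to accuracy $\epsilon$ in $W_2$ within $\widetilde{\mathcal O}(\mathrm{tr}(H)^{1/3}\epsilon^{-2/3})$ iterations, where $H$ dominates the Hessian of $f$. We give a short proof of this theorem for the same algorithm, under the same assumptions, and with explicit constants. The proof has three parts: a deterministic one-step inequality, a comparison of two densities on an interval, and one Gaussian second moment. It needs no moment bounds for the iterates or for $p$. It also gives a sharper bound, in which $\mathrm{tr}(H)$ is replaced by $\mathbb E_p\,\mathrm{tr}\,\nabla^2f$ and the leading term of the complexity improves by a factor $\kappa^{1/3}$, where $\kappa$ is the condition number.

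## 1 Introduction

Langevin algorithms add noise in all $d$ coordinates, and their error bounds usually grow with $d$. When the target has a Gaussian prior, the prior can be integrated exactly, so only the curvature of the negative log-likelihood $f$ should affect the discretization error. Freund et al. [2022] confirmed this for overdamped dynamics. Liu et al. [2023, Theorem 4.2] combined the idea with the randomized midpoint method of Shen and Lee [2019] and obtained the rate $\widetilde{\mathcal O}(\mathrm{tr}(H)^{1/3}\epsilon^{-2/3})$.

Their proof expands each update into position, velocity, gradient and noise terms, and bounds each term in a Hessian-weighted norm. This requires three local error estimates, a Brownian bridge, the convex comparison theorem of Hargé [2004], and the mean–mode inequality of Basu and DasGupta [1997]. Analyses of related midpoint schemes also spend much of their effort on moments of the numerical chain (Table 1). This raises a question:

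> *Can the trace bound be proved without estimating the size of the iterates?*

It can. We subtract a stationary solution of the diffusion from both stages of the algorithm before making any estimate. The noise cancels and two ordinary differential equations remain. Their only source term is the variation of $\nabla f$ along the stationary path. On that path $\frac{\mathrm d}{\mathrm dt}\nabla f(x)=\nabla^2f(x)v$, where $v$ is Gaussian and independent of $x$, so the second moment is a trace.

Table 1: Main tools in analyses of underdamped randomized midpoint schemes.

| Analysis | Size parameter | Control of the discretization error |
|---|---|---|
| Shen and Lee [2019], Yu et al. [2024] | $d$ | Local expansions, then velocity and gradient moments along the chain |
| Lyu et al. [2026] | $d$ | Uniform-in-time moment bounds and finite-time error estimates |
| Zhang et al. [2026] | Trace of a Hessian bound for the full potential | KL local error framework and change of measure |
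| Liu et al. [2023] | $\mathrm{tr}(H)$ | Local expansions and weighted moment inequalities |
| **This paper** | $\mathbb E_p\,\mathrm{tr}\,\nabla^2f$ | One pathwise inequality and one Gaussian moment |

The paper makes two contributions.

(A) It proves Theorem 4.2 of Liu et al. [2023] in full, with their universal constant $C_2$ equal to $14$. The only outside result used is that the Langevin diffusion preserves its Gibbs measure.

(B) The same argument removes the dependence on the minimizer of the potential, improves the dependence on the condition number, and does not need a uniform matrix bound $H$.

## 2 Related works

Several ideas below are borrowed. The coordinates $(x,x+v)$ and the dissipativity inequality (A.3) come from Cheng et al. [2018]. Cancelling the leading error by evaluating the gradient at a random time was brought to sampling by Shen and Lee [2019]. Measuring the discretization error along a stationary path appears in Dalalyan and Riou-Durand [2020] and, more recently, in Chen et al. [2026a].

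The closest method is that of Sanz-Serna and Zygalakis [2021], who also differentiate the gradient along a stationary path. They prove contractivity of the integrator, separately estimate a numerical step started at equilibrium, and combine the two in a general theorem. Our Lemma 5.1 replaces these stages by one expansion of a square, as in the usual analysis of stochastic gradient descent. It needs no auxiliary numerical step and no closed form for the update.

On dimension-independent rates, Zhang et al. [2026] prove KL bounds for a different randomized midpoint scheme. Through Talagrand's inequality, their leading term already has the dependence on $\kappa$ that we obtain for DRUL. Their matrix dominates the Hessian of the whole potential, so its trace is at least $md$. For overdamped sampling, the mean Hessian under the target appears in Chen et al. [2026b]. We know of no proof of the DRUL theorem other than the original one.

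## 3 Preliminary and problem setup

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $W_2$ for the 2-Wasserstein distance. A dot denotes a time derivative. A distribution on an interval is identified with its density.

### 3.2 Sampling problem

The target on $\mathbb R^d$ is $p\propto e^{-U}$, where $U(x)=\frac m2\|x\|^2+f(x)$ and $m>0$. Let $x_*$ be the minimizer of $U$.

**Assumption 3.1.** $f\in\mathcal C^2$ and $0\preceq\nabla^2f\preceq LI$.

Let $H$ be any symmetric matrix with $\nabla^2f(x)\preceq H$ for all $x$. Put
$$
u=\frac1{L+m},\qquad \kappa=\frac{L+m}{m},\qquad T=\mathbb E_{x\sim p}\,\mathrm{tr}\,\nabla^2f(x)\le\mathrm{tr}(H).
$$

### 3.3 Preliminary

The underdamped Langevin diffusion is
$$
\mathrm dx=v\,\mathrm dt,\qquad \mathrm dv=-\big(umx+u\nabla f(x)+2v\big)\mathrm dt+2\sqrt u\,\mathrm dB_t. \tag{3.1}
$$
The drift is Lipschitz and the noise is additive, so the integral form of (3.1) has a unique solution for every continuous path $B$. All equations below are read in this pathwise sense.

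We use the standard invariance of $\pi=p\otimes\mathcal N(0,uI)$ [Pavliotis, 2014, Proposition 6.1; Cheng et al., 2018]: if $B$ is a standard Brownian motion and the initial state has law $\pi$ and is independent of $B$, then the solution has law $\pi$ at every fixed time.

## 4 Double-randomized underdamped Langevin algorithm

Freezing the argument of $\nabla f$ at a point $\tilde x$ turns (3.1) into the linear equation
$$
\mathrm dx=v\,\mathrm dt,\qquad \mathrm dv=-\big(umx+u\nabla f(\tilde x)+2v\big)\mathrm dt+2\sqrt u\,\mathrm dB_t. \tag{4.1}
$$
For a maximal step size $h\in(0,1)$, define two probability densities on $[0,h]$ by
$$
\rho(t)\propto 1-\frac t\kappa,\qquad \rho'(t)\propto e^{(t-h)/\kappa}-\frac th .
$$

**Algorithm 1 (DRUL, Liu et al. [2023]).** Given $(x_n,v_n)$:

1. Draw $\alpha\sim\rho'$, $\beta\sim\rho$ and a Brownian motion $(B_t)_{t\le h}$, independently of each other and of the past.
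2. Solve (4.1) from $(x_n,v_n)$ with $\tilde x=x_n$. Let $\hat x_n$ be the position at time $\alpha$.
3. Solve (4.1) from $(x_n,v_n)$ with $\tilde x=\hat x_n$ and the same $B$. Let $(x_{n+1},v_{n+1})$ be the state at time $\beta$.

This is the definition in equations (4.1)–(4.2) of Liu et al. [2023]. Their pseudocode also prints closed forms, which contain a sign misprint: the kernel $A_{i2}(s-t)$ should be $-A_{i2}(t-s)$ in the gradient terms and $A_{i2}(t-s)$ in the noise terms. We do not use the closed forms.

### 4.1 Main theorem

Take $(x,v)\sim\pi$ independent of the initial point, and set
$$
\Omega_0=\mathbb E\big(\|x_0-x\|^2+\|x_0+v_0-x-v\|^2\big).
$$

**Theorem 4.1 (Main theorem).** Under Assumption 3.1, if $0<h\le1/(168\kappa)$, then for every $n\ge0$,
$$
W_2^2(\mathrm{Law}(x_n),p)\le e^{-nh/(4\kappa)}\,\Omega_0+\frac{168\,LT}{m(L+m)^2}\,h^3. \tag{4.2}
$$
In particular, let $C_2=14$ and $\epsilon\in(0,1)$. Then $W_2(\mathrm{Law}(x_n),p)\le\epsilon$ whenever
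$$
h\le\min\left\{\frac1{12C_2\kappa},\ \frac{\epsilon^{2/3}}{\Big(24C_2\kappa\big(\frac{\mathrm{tr}(H)}{m(L+m)}+\|x_*\|^2\big)\Big)^{1/3}}\right\},
\qquad n\ge\frac{8e\kappa}h\log\frac{2\Omega_0}{\epsilon^2}. \tag{4.3}
$$

The second assertion is Theorem 4.2 of Liu et al. [2023]. Their application to ridge separable functions also follows from (4.2).

**Corollary 4.2.** Let $f(x)=\frac1k\sum_{i=1}^k\sigma_i(a_i^\top x)$ be convex, with $\sigma_i\in\mathcal C^2$, $\sigma_i''\le L_0$ and $\|a_i\|\le R_0$. Take $L=L_0R_0^2$. Then $W_2(\mathrm{Law}(x_n),p)\le\epsilon$ whenever
$$
h\le\min\Big\{\frac1{168\kappa},\Big(\frac{m\epsilon^2}{336}\Big)^{1/3}\Big\},\qquad n\ge\frac{4\kappa}h\log\frac{2\Omega_0}{\epsilon^2}.
$$

Indeed, $\|\nabla^2 f\|\le\mathrm{tr}\,\nabla^2f\le L$ here, so the last term of (4.2) is at most $168h^3/m$.

**Discussion.** The bound (4.2) gives the iteration complexity
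$$
\widetilde{\mathcal O}\Big(\kappa^2+\kappa\Big(\frac{T}{m(L+m)}\Big)^{1/3}\epsilon^{-2/3}\Big),
$$
whereas (4.3) gives $\kappa^{4/3}$ in the second term. Liu et al. [2023, Theorem E.3] also treat the weaker hypothesis $\sup_x\mathrm{tr}\,\nabla^2f(x)\le M$, at the cost of a Lipschitz Hessian and an extra term of order $d^{2/7}\epsilon^{-2/7}$. Since $T\le M$, (4.2) shows that neither is needed.

## 5 Intuition

This section sets up one step and states the three lemmas. Complete proofs are in Appendices A and B.

Use the coordinates $z=(x,x+v)$, and put
$$
A=\begin{pmatrix}-I&I\\(1-\kappa^{-1})I&-I\end{pmatrix},\qquad
F(z)=\begin{pmatrix}0\\-u\nabla f(x)\end{pmatrix},\qquad
\widetilde B_t=\begin{pmatrix}0\\2\sqrt u\,B_t\end{pmatrix}.
$$
Then $\|A\|\le2$, because its diagonal and off-diagonal parts each have norm $1$. Also $F$ is $1$-Lipschitz, because $uL\le1$. On $[0,h]$, the diffusion and the two stages of Algorithm 1 become
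$$
\begin{aligned}
\mathrm dz^*(t)&=\big[Az^*(t)+F(z^*(t))\big]\mathrm dt+\mathrm d\widetilde B_t, & z^*(0)&=z_n^*,\\
\mathrm d\hat z(t)&=\big[A\hat z(t)+F(z_n)\big]\mathrm dt+\mathrm d\widetilde B_t, & \hat z(0)&=z_n,\\
\mathrm dz(t)&=\big[Az(t)+F(\hat z(\alpha))\big]\mathrm dt+\mathrm d\widetilde B_t, & z(0)&=z_n.
\end{aligned} \tag{5.1}
$$
Set $z_{n+1}=z(\beta)$, $z^*_{n+1}=z^*(\beta)$ and $\delta_n=z_n-z_n^*$. Define the force along the exact path, its oscillation, and its quadrature error by
$$
G(t)=F(z^*(t)),\qquad S=\max_{s,t\in[0,h]}\|G(s)-G(t)\|,\qquad \xi=\int_0^\beta\big(G(\alpha)-G(t)\big)\mathrm dt .
$$
None of these three quantities involves the iterate $z_n$.

**One step is a perturbed contraction.** The first lemma is deterministic.

**Lemma 5.1.** Let $h\le1/15$. For all starting points $z_n,z_n^*$, all continuous paths $B$ and all $\alpha,\beta\in[0,h]$,
$$
\|\delta_{n+1}\|^2\le\Big(1-\frac\beta\kappa\Big)\|\delta_n\|^2+2\langle\delta_n,\xi\rangle+40h^2\big(\|\delta_n\|^2+S^2\big).
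$$

**The quadrature error is almost centered.** For a given pair of times we only know $\|\xi\|\le hS$. Averaging over the two times gains a factor $h$.

**Lemma 5.2.** Let $h<1$ and fix the path $z^*$. For independent $\alpha\sim\rho'$ and $\beta\sim\rho$,

(A) $\mathbb E\beta\ge(h-h^2)/2$;

(B) $\|\mathbb E_{\alpha,\beta}\,\xi\|\le h^2S$.

**Stationarity produces the trace.** The last lemma is the only estimate that uses the law of the noise.

**Lemma 5.3.** If the exact path starts from $\pi$ and is driven by an independent Brownian motion, then $\mathbb ES^2\le h^2u^3LT$.

Thus each step removes a fraction of order $h/\kappa$ of the mean squared error and adds $\mathcal O(h^4u^3LT)$. The ratio of these two quantities is the last term of (4.2).

**Remark 5.4.** The laws of $\alpha$ and $\beta$ enter only through Lemma 5.2. Both of its conclusions also hold for $\beta\equiv h$ and $\alpha$ uniform on $[0,h]$, where $\mathbb E_\alpha\xi=0$. Theorem 4.1 therefore holds for this variant too, so the rate does not require a random step size.

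## 6 Conclusion

The convergence theorem for DRUL follows from comparing both stages of the algorithm directly with one stationary path. The comparison is deterministic, and the dimension enters the discretization error only through the mean squared speed of $\nabla f$ along that path. We keep the restriction $h\lesssim1/\kappa$ of the original theorem, which lets the contraction absorb every term of order $h^2\|\delta_n\|^2$.

# A Proof of the main theorem

## A.1 Proof of Lemma 5.1

Write $R^2=\|\delta_n\|^2+S^2$. The differences $\hat\delta(t)=\hat z(t)-z^*(t)$ and $\delta(t)=z(t)-z^*(t)$ both start at $\delta_n$. The noise cancels in (5.1), so they are $\mathcal C^1$ and
$$
\begin{aligned}
\dot{\hat\delta}(t)&=A\hat\delta(t)+\big[F(z_n)-F(z_n^*)\big]+\big[G(0)-G(t)\big],\\
\dot\delta(t)&=A\delta(t)+\big[F(\hat z(\alpha))-F(z^*(\alpha))\big]+\big[G(\alpha)-G(t)\big].
\end{aligned} \tag{A.1}
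$$
Let $D<\infty$ be the largest speed of either curve on $[0,h]$. Both curves stay within $hD$ of $\delta_n$. Since $\|A\|\le2$ and $F$ is $1$-Lipschitz, (A.1) gives $D\le3(\|\delta_n\|+hD)+S$. Hence
$$
D\le\frac{3\|\delta_n\|+S}{1-3h}\le\frac54\sqrt{10}\,R\le4R. \tag{A.2}
$$

Next write $F(\hat z(\alpha))-F(z^*(\alpha))=N\hat\delta(\alpha)$, where $N$ is the average Jacobian of $F$ on the segment between the two points. Then $\|N\|\le1$ and
$$
A+N=\begin{pmatrix}-I&I\\I-K&-I\end{pmatrix},\qquad \kappa^{-1}I\preceq K\preceq I,
$$
where $K$ is the corresponding average of $u\nabla^2U$. For every $w=(a,b)$,
$$
2\langle w,(A+N)w\rangle=-(a-b)^\top(2I-K)(a-b)-a^\top Ka-b^\top Kb\le-\frac{\|w\|^2}\kappa. \tag{A.3}
$$

In the second line of (A.1), replace $\delta(t)$ and $\hat\delta(\alpha)$ by $\delta_n$. This changes the right side by at most $3hD$. Integrating over $[0,\beta]$ gives
$$
\delta_{n+1}-\delta_n=\beta(A+N)\delta_n+\xi+r,\qquad\|r\|\le3h^2D.
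$$
Using (A.3) and $\|\delta_{n+1}-\delta_n\|\le hD$, we obtain
$$
\begin{aligned}
\|\delta_{n+1}\|^2&=\|\delta_n\|^2+2\langle\delta_n,\delta_{n+1}-\delta_n\rangle+\|\delta_{n+1}-\delta_n\|^2\\
&\le\Big(1-\frac\beta\kappa\Big)\|\delta_n\|^2+2\langle\delta_n,\xi\rangle+6h^2D\|\delta_n\|+h^2D^2 .
\end{aligned}
$$
By (A.2), the last two terms sum to at most $(24+16)h^2R^2$. $\square$

## A.2 Proof of Theorem 4.1

Start the exact process from $(x_0^*,v_0^*)\sim\pi$, independently of everything else, so that $\mathbb E\|\delta_0\|^2=\Omega_0$. At each step, advance it by (5.1) with the algorithm's own $B$ and $\beta$. Since $\beta$ is independent of $(z_n^*,B)$, invariance and induction give $(x_n^*,v_n^*)\sim\pi$ for all $n$. Consequently
$$
W_2^2(\mathrm{Law}(x_n),p)\le\mathbb E\|x_n-x_n^*\|^2\le\mathbb E\|\delta_n\|^2.
$$

Condition on $z_n$, $z_n^*$ and the Brownian path of the current step. This fixes $\delta_n$, $G$ and $S$, and leaves the law of $(\alpha,\beta)$ unchanged. By Lemmas 5.1 and 5.2,
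$$
\begin{aligned}
\mathbb E_{\alpha,\beta}\|\delta_{n+1}\|^2
&\le\Big(1-\frac{h-h^2}{2\kappa}\Big)\|\delta_n\|^2+2h^2\|\delta_n\|S+40h^2\big(\|\delta_n\|^2+S^2\big)\\
&\le\Big(1-\frac h{2\kappa}\Big)\|\delta_n\|^2+42h^2\big(\|\delta_n\|^2+S^2\big).
\end{aligned}
$$
The condition $h\le1/(168\kappa)$ says that $42h^2\le h/(4\kappa)$. Taking expectations and applying Lemma 5.3,
$$
\mathbb E\|\delta_{n+1}\|^2\le\Big(1-\frac h{4\kappa}\Big)\mathbb E\|\delta_n\|^2+42h^4u^3LT.
$$
Summing the geometric series gives
$$
\mathbb E\|\delta_n\|^2\le e^{-nh/(4\kappa)}\Omega_0+168\,\kappa u^3LTh^3.
$$
This proves (4.2), because $\kappa u^3=1/(m(L+m)^2)$.

Now assume (4.3). Since $12C_2=168$, the bound (4.2) applies. Its first term is at most $\epsilon^2/2$, because $n\ge0$ and $8e\ge4$. Its second term is at most $168h^3\,\mathrm{tr}(H)/(m(L+m))$, which is at most $\epsilon^2/(2\kappa)\le\epsilon^2/2$ because $24C_2=336$. $\square$

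# B Supporting lemmas

## B.1 Proof of Lemma 5.2

Put $q_1(t)=\mathbb P(\beta>t)$ and $q_2(t)=e^{(t-h)/\kappa}-t/h$. On $[0,h]$, both functions satisfy
$$
(1-h)\Big(1-\frac th\Big)\le q_i(t)\le1-\frac th. \tag{B.1}
$$
For $q_1$, the lower bound holds because $\rho\ge(1-h)/h$, and the upper bound holds because $\rho$ is decreasing. For $q_2$, use $1-(h-t)\le e^{(t-h)/\kappa}\le1$. Since $\mathbb E\beta=\int_0^hq_1$, integrating (B.1) proves (A) and also gives $\mathbb E\beta\le h/2$.

By (B.1), the normalized densities $q_1/\mathbb E\beta$ and $\rho'=q_2/\int_0^hq_2$ both dominate the function $(1-h)\frac2h(1-\frac th)$, which has mass $1-h$. Their $L^1$ distance is therefore at most $2h$. By independence and Fubini's theorem,
$$
\mathbb E_{\alpha,\beta}\,\xi
=\mathbb E\beta\int_0^h\rho'G\,\mathrm dt-\int_0^hq_1G\,\mathrm dt
=\mathbb E\beta\int_0^h\Big(\rho'(t)-\frac{q_1(t)}{\mathbb E\beta}\Big)\big(G(t)-G(0)\big)\mathrm dt .
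$$
The norm of the right side is at most $\frac h2\cdot2h\cdot S=h^2S$, which proves (B). $\square$

## B.2 Proof of Lemma 5.3

The position $x^*(t)$ is $\mathcal C^1$ with derivative $v^*(t)$. The chain rule gives
$$
S\le\int_0^h\|\dot G(t)\|\,\mathrm dt=u\int_0^h\|\nabla^2f(x^*(t))\,v^*(t)\|\,\mathrm dt .
$$
At each fixed time, $x^*(t)\sim p$ and $v^*(t)\sim\mathcal N(0,uI)$ are independent. By the Cauchy–Schwarz inequality and $(\nabla^2f)^2\preceq L\nabla^2f$,
$$
\mathbb ES^2\le u^2h\int_0^h\mathbb E\|\nabla^2f(x^*(t))\,v^*(t)\|^2\,\mathrm dt
=h^2u^3\,\mathbb E_p\,\mathrm{tr}\big[(\nabla^2f)^2\big]\le h^2u^3LT.\qquad\square
$$
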